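# Intractability of Consistent Efficient Compromise Arcs in Linear and Convex Quadratic Multicriteria Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benson's single parametric method joins two efficient outcomes by an arc of efficient compromises and is then restarted from a point of this arc. We call the arc consistent if each of its subarcs is an efficient compromise arc between its own end points. We prove, without any unproved hypothesis, that consistent arcs cannot be computed in polynomial time. For linear problems with 17 criteria, outcomes in the unit cube and exactly one consistent arc, approximating the midpoint of the arc within 1/30 is EXPTIME-hard. We also consider a discretized task in which a positive tolerance and the number of grid points are given in binary. It remains PSPACE-hard, and it is solvable in polynomial space for all convex quadratic problems with outcomes in the unit cube.

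**Key words:** Benson's method, Compromise arcs, Computational complexity, Domination problem, Multicriteria optimization

## 1. Introduction

This paper is concerned with compromises in the Multicriteria Optimization Problem

$$\mathrm{MP}:\ \max!\{f(x)\mid x\in X\},$$

where $X\subset\mathbb R^n$ is a convex polyhedron. We write QMP if the criteria $f_1,\dots,f_q$ are concave quadratic, and LMP if they are affine.

An outcome $z$ is a *$t$-compromise* between outcomes $v^0$ and $v^1$ if $z\ge(1-t)v^0+tv^1$. Benson's method [2], in the single parametric form of Guddat and Guerra Vasquez [6], offers the decision maker (DM) an efficient $t$-compromise for every $t\in[0,1]$. Hirschberger [8] proved that for the QMP these points can be chosen to form a continuous arc. He obtains each point from a weighted sum problem followed by a convex quadratic program. For the LMP, a point of the arc thus costs polynomial time.

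The method is interactive: a DM selects a point of the arc, and the next step starts there. Suppose that two DMs have narrowed their dispute to two points of the arc. Nothing in [8] ensures that the points in between are compromises between the new positions. If this holds for all pairs of points, we call the arc *consistent*. Consistency amounts to concavity of every criterion along the arc, and is an analogue of Myerson's concavity axiom for social choice [13]. We ask whether the method can be modified so as to deliver consistent arcs at polynomial cost.

This question does not seem to have been studied. Results on arcwise connectedness of efficient sets, such as [11], do not address computation. Murty [12] showed that a parametric linear program can have exponentially many breakpoints, but each single point of its solution path is still easy to compute. It is PSPACE-complete to predict the result of certain path following algorithms [4, 5], but there the difficulty belongs to a particular algorithm, and other solutions are not excluded. The closest results known to us combine efficiency with linear side conditions. Optimization under such conditions is NP-hard [16], and finding an efficient envy-free lottery is PPAD-hard although one always exists [18]. None of these results excludes a polynomial algorithm unconditionally.

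We will first show that efficiency and consistency together can force an arc to carry out exponentially many iterations of a piecewise affine map. From this we deduce that approximating the midpoint of a consistent arc is EXPTIME-hard, already for LMPs with 17 criteria, outcomes in the unit cube and a unique consistent arc. Hence every algorithm for this task needs exponential time in the worst case.

Moreover, the difficulty does not come from exactness alone. If the arc is replaced by a grid of points and a positive tolerance is allowed, both specified in binary, the task is PSPACE-hard. Polynomial space then suffices for every QMP with outcomes in the unit cube.

Three ingredients are borrowed. These are the folding construction of Ben-Tal and Nemirovski [1], the simulation of Turing machines by planar piecewise affine maps of Koiran, Cosnard and Garzon [10], and the treatment of long periodic problems in polynomial space, as in Orlin [14].

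## 2. Preliminaries

### 2.1. NOTATION

Inequalities between vectors are componentwise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1=(1,\dots,1)^{\mathrm T}$. We set $Z:=f(X)$ and write $E(Z)$ for the set of efficient outcomes. A problem is *normalized* iff $Z\subset[0,1]^q$.

All input data are rational, and running times refer to Turing machines. The *size* of a system of linear inequalities is its number of variables plus its number of inequalities. A *description* of a concave polyhedral function is such a system whose solution set projects onto the hypograph of the function. Descriptions of sums, minima and positive multiples are obtained by concatenating descriptions.

We use the following standard facts.

(F1) Sentences about the reals with at most two quantifier blocks and polynomials of bounded degree can be decided in polynomial space [3, 15].

(F2) Nondeterministic polynomial space equals PSPACE [17].

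(F3) Some language is decidable in time $2^{O(m)}$, but not in time $O(2^m)$, where $m$ is the word length [7].

### 2.2. CONSISTENT ARCS

DEFINITION 2.1. Let $v^0,v^1\in E(Z)$. An *efficient compromise arc* between $v^0$ and $v^1$ is a continuous map $\alpha:[0,1]\to E(Z)$ with $\alpha(t)\ge(1-t)v^0+tv^1$ for all $t$. It is *consistent* iff, for all $0\le a<b\le1$, the map $t\mapsto\alpha((1-t)a+tb)$ is an efficient compromise arc between $\alpha(a)$ and $\alpha(b)$.

Efficiency of $v^0,v^1$ gives $\alpha(0)=v^0$ and $\alpha(1)=v^1$. Thus the consistent arcs are the continuous, componentwise concave maps $[0,1]\to E(Z)$ with these end points.

In practice, only the points with parameters $k/N$ are computed [8]. This leads to the following notion.

DEFINITION 2.2. Let $N\in\mathbb N$ and $\varepsilon\ge0$. An *$(N,\varepsilon)$-chain* is a sequence $z^0=v^0,z^1,\dots,z^N=v^1$ in $E(Z)$ with

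$$z^k\ge\tfrac12(z^{k-1}+z^{k+1})-\varepsilon\mathbf 1,\qquad 0<k<N.\tag{1}$$

Sampling a consistent arc gives an $(N,0)$-chain. In any $(N,\varepsilon)$-chain, the sequence $z^k-\varepsilon k^2\mathbf 1$ is concave. Hence, for indices $a,b$ and $k=\theta a+(1-\theta)b$ with $\theta\in[0,1]$,

$$z^k\ge\theta z^a+(1-\theta)z^b-\varepsilon N^2\mathbf 1.\tag{2}$$

The next theorem collects results from Section 2.2 and Theorems 3.1 and 5.1 of [8].

THEOREM 2.1. *Consider a QMP with $E(Z)\ne\emptyset$, and let $\lambda>0$. Then $Z-\mathbb R^q_+$ is closed and convex. For $v\in Z-\mathbb R^q_+$, the maximizers of $\lambda^{\mathrm T}z$ on $\{z\in Z\mid z\ge v\}$ form a nonempty compact convex set $Z_\lambda(v)\subset E(Z)$. The mapping $v\mapsto Z_\lambda(v)$ is upper and lower semicontinuous.*

### 2.3. POLYHEDRAL FUNCTIONS

For a finite set $S\subset\mathbb R$, let $d(\tau,S)$ be the distance from $\tau$ to $S$, and put

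$$\sigma_S(\tau,\mu):=\sum_{s\in S}|\tau-s\mu|\quad(\mu\ge0),\qquad \sigma_S(\tau):=\sigma_S(\tau,1).$$

LEMMA 2.1. *Let $S$ be an arithmetic progression of $m\ge1$ distinct rational numbers, given by its first term, its difference and $m$ in binary. Let $S^\circ$ be the progression of midpoints of consecutive terms.*

(i) *The function $-\sigma_S$ has a description of size $O(\log 2m)$, computable in polynomial time.*

(ii) $\sigma_S(\tau)-d(\tau,S)=\sigma_{S^\circ}(\tau)+\frac12(\max S-\min S)$.

*Proof.* (i) Let $\bar s$ be the mean of $S$, and $S':=\{s-\bar s\mid s\in S,\ s>\bar s\}$. This is a progression with $\lfloor m/2\rfloor$ terms and the same difference. By symmetry of $S$, for $\xi=|\tau-\bar s\mu|$,

$$\sigma_S(\tau,\mu)=\lceil m/2\rceil\,\xi+\mu\sum_{s\in S'}s+\sigma_{S'}(\xi,\mu).$$

The right-hand side is nondecreasing in $\xi$. Hence $\sigma_S(\tau,\mu)$ is its minimum subject to $\xi\ge\pm(\tau-\bar s\mu)$. Now repeat the step with $S'$ until the progression is empty.

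(ii) The slope of $\sigma_S$ jumps by $2$ at the points of $S$. The slope of $d(\cdot,S)$ jumps by $2$ at these points and by $-2$ at the points of $S^\circ$. So both sides have the same jumps of slope, and they agree for $\tau\ge\max S$. □

DEFINITION 2.3. Let $U:=[-1,2]^2$. A *gate* is a map $F:\mathbb R^2\times\mathbb R_+\to\mathbb R^3$ with concave, polyhedral, positively homogeneous components, such that its *associated map*

$$\Phi(u):=(F_1-F_3,\ F_2-F_3)(u,1)$$

sends $U$ into $[0,1]^2$.

The following lemma adapts the construction of [10].

LEMMA 2.2. *For each deterministic one-tape Turing machine there are a rational gate $F$, an integer $\beta$ and a coding of configurations by points of $[0,1]^2$ with the following properties.*

(i) *$\Phi$ maps the code of a nonhalting configuration to the code of its successor.*

(ii) *$\Phi$ maps accepting codes to $(1,1)$ and rejecting codes to $(0,0)$, and it fixes these two points.*

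(iii) *If all nonblank cells lie within distance $m$ of the head, the code belongs to $\beta^{-m-1}\mathbb Z^2$ and is computable in time polynomial in $m$.*

*Proof.* Choose $\beta$ even and large. Represent the blank by the digit $0$, and the other symbols and the states by distinct digits in $\{2,4,\dots,\beta-2\}$. Code a configuration with state $s$, tape $(a_i)$ and head at $i=0$ by the base $\beta$ numbers

$$u_1=0.\,s\,a_{-1}a_{-2}\dots,\qquad u_2=0.\,a_0a_1a_2\dots$$

Then (iii) holds. The codes with given $(s,a_{-1},a_0)$ lie in a closed rectangle with sides $\beta^{-2}$ and $\beta^{-1}$. Since all digits are even, these rectangles are pairwise disjoint. They contain neither $(0,0)$ nor $(1,1)$. On each of them, the action required in (i) and (ii) is given by a rational affine map.

Triangulate $U$ with rational vertices, compatibly with the rectangles and the two points. Assign the value $0$ to the remaining vertices, extend affinely, and truncate both components to $[0,1]$. This gives a continuous piecewise affine map $\Phi:U\to[0,1]^2$ satisfying (i) and (ii).

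Choose rational affine functions $b_1,\dots,b_k$ whose zero lines contain all break lines of $\Phi$, and put $H:=-K\sum_i|b_i|$. For a large integer $K$, the functions $H+\Phi_1$, $H+\Phi_2$ and $H$ are concave on $U$. Each is then a minimum of finitely many rational affine functions. Homogenizing these affine functions gives $F_1,F_2,F_3$. □

## 3. Iteration of Maps by Consistent Arcs

Fix two gates $F^0,F^1$ with given descriptions and associated maps $\Phi^0,\Phi^1$. Fix also $T\in\mathbb N$ and a rational point $u^0\in[0,1]^2$. We construct an LMP whose consistent arc computes the orbit

$$u^{k+1}:=\Phi^{\,k\bmod2}(u^k),\qquad 0\le k<2T.$$

The problem has a time variable and two registers. At certain times, efficiency forces a register to be erased, or to be written with a value read from the other register. Between these times, consistency forces its content to vary affinely. A value that is written at time $2k$ and erased at time $2k+3$ can therefore be read, divided by three, at time $2k+2$.

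Put $Y:=U\times[0,1]$. Let the integer $R\ge5$ bound the norms and the Lipschitz constants of $F^0$ and $F^1$ on $Y$. Set

$$M:=28R^2,\qquad N:=16T.$$

A *state* is a triple $(\tau,w^0,w^1)$ with $\tau\in[0,N]$ and

$$w^j=(y^j,r^j),\qquad y^j\in Y,\qquad -R\mathbf 1\le r^j\le F^j(y^j),\qquad j=0,1.$$

We call $w^j$ the content of register $j$. For $w=(y,r)$, define

$$\ell(w):=(y_1,\ y_2,\ y_3,\ -y_1-y_2-y_3,\ r_1,\ r_2,\ r_3),\qquad \Gamma(w):=(3r_1-3r_3,\ 3r_2-3r_3,\ 1).$$

The *writing times* $W_j$ and *erasing times* $V_j$ are the pairwise disjoint progressions

$$\begin{aligned}W_0&:=\{4,8,\dots,4T\},&V_0&:=\{3,7,\dots,4T-1\},\\ W_1&:=\{2,6,\dots,4T-2\},&V_1&:=\{5,9,\dots,4T+1\}.\end{aligned}$$

The *nodes* of register $j$ are the elements of $\{0,N\}\cup W_j\cup V_j$. The convex function $\psi_j:=M(\sigma_{W_j}+\sigma_{V_j})$ is affine between consecutive nodes. Define the *penalty*

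$$p_j:=\max\{0,\ \ 2R\|y^j-\Gamma(w^{1-j})\|-Md(\tau,W_j),\ \ 2R\|y^j\|-Md(\tau,V_j)\},\tag{3}$$

and put

$$g_j:=-\psi_j(\tau)-p_j,\qquad h:=\min\{0,\ 3y^0_1+14-2\tau/T\}.$$

The 17 criteria are, in this order,

$$\tau,\quad-\tau,\quad g_0\mathbf 1+\ell(w^0),\quad g_1\mathbf 1+\ell(w^1),\quad h.\tag{4}$$

Both norms in (3) are at most $7R$. Since $y^0_1\ge-1$, we obtain two facts.

(P1) A term of (3) that contains a distance of at least $1/2$ is nonpositive, whatever the register contents.

(P2) $h=0$ whenever $\tau\le11T/2$.

The penalty is not convex in $\tau$, but $g_j$ is concave. Indeed, $g_j$ is the minimum of the three functions

$$\begin{gathered}-M\sigma_{W_j}-M\sigma_{V_j},\\ -M\big(\sigma_{W_j}-d(\cdot,W_j)\big)-M\sigma_{V_j}-2R\|y^j-\Gamma(w^{1-j})\|,\\ -M\sigma_{W_j}-M\big(\sigma_{V_j}-d(\cdot,V_j)\big)-2R\|y^j\|.\end{gathered}$$

By Lemma 2.1, these are concave and have descriptions of size $O(\log N)$.

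Now replace $g_0,g_1,h$ by variables that are bounded above by these functions, and below by $-2MN^2$, $-2MN^2$ and $-21$, respectively. The lower bounds exclude no state. We obtain an LMP whose efficient outcomes are exactly the efficient values of (4) on states.

To normalize it, map the first 16 criteria increasingly and affinely from $[-3MN^2,3MN^2]$ to $[0,1]$, and replace $h$ by $1+h/21$. The result is denoted by $\mathrm{LMP}^*$. It is constructed in polynomial time from the gates and the binary expansions of $R$ and $T$. Its size is $O(\log N)$ plus the sizes of the descriptions of the gates.

Call a state *clean* iff $p_j=0$ and $r^j=F^j(y^j)$ for $j=0,1$.

LEMMA 3.1. *The outcome of a clean state is efficient.*

*Proof.* A state that is at least as good in all criteria has the same $\tau$. The first four criteria of register $j$ sum to $-4\psi_j(\tau)-4p_j$. Hence its penalty is zero, these four criteria are unchanged, and it has the same $y^j$. The other three criteria then give $r^j=F^j(y^j)$. So the two states coincide. □

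For $0\le k\le2T$, put

$$\omega^k:=\big(u^k,\,1,\,F^{k\bmod2}(u^k,1)\big).$$

Let $v^0$ be the outcome of the state $(0,\omega^0,0)$, and $v^1$ that of $(N,0,0)$. Both states are clean by (P1), so $v^0$ and $v^1$ are efficient.

The next lemma describes the effect of efficiency.

LEMMA 3.2. *Consider a state with efficient outcome and $|\tau-k|\le\delta\le1/2$, where $k\in W_j\cup V_j$. Put $\bar y:=\Gamma(w^{1-j})$ if $k\in W_j$, and $\bar y:=0$ if $k\in V_j$. If $\bar y\in Y$, then*

$$r^j=F^j(y^j),\qquad\|y^j-\bar y\|\le M\delta/R,\qquad p_j\le2M\delta.$$

*Proof.* The time $\tau$ has distance at least $1/2$ from the other three progressions, and $\tau\le4T+3/2\le11T/2$. By (P1) and (P2), a change of $w^j$ affects only the seven criteria of register $j$. With $e:=\|y^j-\bar y\|$, we have

$$p_j=\max\{0,\ 2Re-M|\tau-k|\}.$$

This does not involve $r^j$, so efficiency gives $r^j=F^j(y^j)$.

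Now replace $w^j$ by $(\bar y,F^j(\bar y))$. Each component of $\ell(w^j)$ decreases by at most $Re$. The penalty becomes zero, so it decreases by at least $2Re-M\delta$. All seven criteria therefore increase by at least $Re-M\delta$. Efficiency implies $Re\le M\delta$, and then $p_j\le2Re\le2M\delta$. □

The effect of consistency is described next. In the rest of this section, $O(\varepsilon)$ denotes a quantity of norm at most $(RN)^c\varepsilon$ with an absolute constant $c$. It is zero if $\varepsilon=0$. Undoing the normalization preserves this notation.

LEMMA 3.3. *Let $a,b$ be consecutive nodes of register $j$, in either order. Consider three states, marked by the subscripts $a$, $b$ and $*$, whose outcomes satisfy*

$$z_*\ge\theta z_a+(1-\theta)z_b-O(\varepsilon)$$

*for some $\theta\in[0,1]$. Suppose that $\tau_a=a+O(\varepsilon)$, $\tau_b=b+O(\varepsilon)$, and that $p_j=O(\varepsilon)$ in the states $a$ and $b$. Suppose also that $r^j_a=F^j(y^j_a)$ and $w^j_b=O(\varepsilon)$. Then*

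$$w^j_*=\theta w^j_a+O(\varepsilon).$$

*Proof.* The criteria $\pm\tau$ give $\tau_*=\theta a+(1-\theta)b+O(\varepsilon)$. The function $\psi_j$ is affine between $a$ and $b$ and has Lipschitz constant at most $2MT$. Hence

$$\psi_j(\tau_*)=\theta\psi_j(\tau_a)+(1-\theta)\psi_j(\tau_b)+O(\varepsilon).$$

As the penalty in the state $*$ is nonnegative, the seven criteria of register $j$ yield

$$\ell(w^j_*)\ge\theta\,\ell(w^j_a)-O(\varepsilon).$$

The first four components of $\ell$ sum to zero, so $y^j_*=\theta y^j_a+O(\varepsilon)$. The last three components give $r^j_*\ge\theta r^j_a-O(\varepsilon)$. On the other hand, feasibility and homogeneity give

$$r^j_*\le F^j(y^j_*)=\theta F^j(y^j_a)+O(\varepsilon)=\theta r^j_a+O(\varepsilon).\qquad\square$$

THEOREM 3.1. *The problem $\mathrm{LMP}^*$ and its efficient outcomes $v^0,v^1$ have the following properties.*

(i) *There is an absolute constant $c$ such that the following holds whenever $\eta:=(RN)^c\varepsilon\le1/2$. For every $(N,\varepsilon)$-chain there are points $\tilde u^0=u^0,\tilde u^1,\dots,\tilde u^{2T}\in U$ with*

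$$\big\|\tilde u^{k+1}-\Phi^{\,k\bmod2}(\tilde u^k)\big\|\le\eta\quad(0\le k<2T),\qquad\Big|z^{N/2}_{17}-\frac{19+2\tilde u^{2T}_1}{21}\Big|\le\eta.$$

(ii) *There is exactly one consistent arc $\alpha$. It is polygonal with at least $4T$ breakpoints, and*

$$\alpha_{17}(1/2)=\frac{19+2u^{2T}_1}{21}.$$

*Proof.* (i) For each $k$, choose a state $(\tau_k,w^0_k,w^1_k)$ with outcome $z^k$. For $k=0$ and $k=N$, take the states that define $v^0$ and $v^1$. By (2), applied to the criteria $\pm\tau$, we have $|\tau_k-k|\le\delta$ for all $k$, with one number $\delta=O(\varepsilon)$. If $c$ is large enough, then $\delta\le1/2$.

Lemma 3.2 applies at every erasing time, because $0\in Y$. Hence

$$w^j_k=O(\varepsilon)\quad\text{and}\quad p_j=O(\varepsilon)\qquad\text{at every }k\in V_j.\tag{5}$$

For $0\le k\le2T$ and $j=k\bmod2$, let $\tilde u^k$ consist of the first two coordinates of $y^j_{2k}$. We show by induction that in the state with index $2k$,

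$$r^j=F^j(y^j),\qquad\|y^j-(\tilde u^k,1)\|\le M\delta/R,\qquad p_j\le2M\delta.\tag{6}$$

This is clear for $k=0$. Suppose that it holds for some $k<2T$. The next node of register $j$ after $2k$ is $2k+3\in V_j$. By (2), (5), (6) and Lemma 3.3 with $\theta=1/3$,

$$w^j_{2k+2}=\tfrac13\big(\tilde u^k,\,1,\,F^j(\tilde u^k,1)\big)+O(\varepsilon).$$

Consequently,

$$\Gamma(w^j_{2k+2})=\big(\Phi^j(\tilde u^k)+O(\varepsilon),\ 1\big).$$

This point lies in $Y$ if $c$ is large enough, since $\Phi^j(U)\subset[0,1]^2$. Now Lemma 3.2 applies at $2k+2\in W_{1-j}$. It gives (6) for $k+1$, and also $\tilde u^{k+1}=\Phi^j(\tilde u^k)+O(\varepsilon)$. The bounds in (6) do not depend on $k$, so the implied constants do not grow during the induction.

Finally, $4T$ and $N$ are consecutive nodes of register $0$, and $N/2=\frac23\cdot4T+\frac13N$. By Lemma 3.3, the first coordinate of $y^0_{N/2}$ is $\frac23\tilde u^{2T}_1+O(\varepsilon)$. Since $\tilde u^{2T}_1\le1+O(\varepsilon)$, the value of $h$ in this state is $2\tilde u^{2T}_1-2+O(\varepsilon)$. Normalization gives the assertion.

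(ii) Define $w^j(\tau)$ on $[0,N]$ as follows. It equals $\omega^k$ at the node $2k$ whenever $0\le k\le2T$ and $k\equiv j\pmod 2$. It is zero at all other nodes of register $j$, and affine between consecutive nodes. Let $\alpha(t)$ be the outcome of $(\tau,w^0(\tau),w^1(\tau))$ for $\tau=Nt$.

*Efficiency.* The function $w^j$ vanishes at one or both of any two consecutive nodes. Homogeneity therefore gives $r^j=F^j(y^j)$ throughout, and the triples are states.

For $k<2T$ and $j=k\bmod2$, we have $w^j(2k+2)=\omega^k/3$. Hence $\Gamma(w^j(2k+2))=(u^{k+1},1)$. Thus each norm in (3) vanishes at the times of the corresponding progression. Along the path, this norm is convex between consecutive integers and at most $7R$. So it is at most $7R$ times the distance to the progression. Hence $p_0=p_1=0$, and $\alpha(t)$ is efficient by Lemma 3.1.

*Concavity.* The components of $\ell(w^j(\tau))$ have slopes of absolute value at most $R$, and these change only at nodes. At each interior node, the slope of $-\psi_j$ drops by $2M>2R$. So the criteria of both registers are concave, with breakpoints at all $4T$ writing and erasing times. By (P2), along the whole path,

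$$h=\min\Big\{0,\ \frac{u^{2T}_1(N-\tau)}{4T}+14-\frac{2\tau}{T}\Big\}.$$

This is concave and equals $2u^{2T}_1-2$ at $\tau=8T$. Thus $\alpha$ is consistent and has the stated midpoint.

*Uniqueness.* Let $\alpha'$ be any consistent arc. The criteria $\pm\tau$ show that a state with outcome $\alpha'(t)$ has $\tau=Nt$. Apply the proof of (i), with $\varepsilon=0$, to the chain $\alpha'(k/N)$. By (5) and (6), at each of its nodes register $j$ has the content $w^j(\tau)$ defined above, and $p_j=0$. Lemma 3.3, with $\varepsilon=0$, extends the equality of contents to all times between consecutive nodes. Hence $\alpha'=\alpha$. □

## 4. Application to Benson's Method

A version of Benson's method that produces consistent arcs must at least be able to approximate the point with parameter $1/2$. We show that this is already intractable.

THEOREM 4.1. *For every language in EXPTIME there is a polynomial time algorithm that transforms a word into a normalized LMP with 17 criteria and two efficient outcomes, with the following properties. The outcomes are joined by exactly one consistent arc $\alpha$, and*

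$$\alpha_{17}(1/2)=\begin{cases}1,&\text{if the word belongs to the language},\\ 19/21,&\text{otherwise}.\end{cases}$$

*In particular, approximating $\alpha(1/2)$ within $1/30$ is EXPTIME-hard.*

*Proof.* Choose a one-tape machine that decides the language in fewer than $2^{P(m)}$ steps on words of length $m$, where $P$ is a polynomial. Let $F^0=F^1$ be its gate from Lemma 2.2. Then the gate and $R$ do not depend on the word.

Let $u^0$ be the code of the initial configuration, and $T:=2^{P(m)}$. Then $u^{2T}=(1,1)$ if the word is accepted, and $u^{2T}=(0,0)$ otherwise. The problem $\mathrm{LMP}^*$ and the points $v^0,v^1$ are computed in time polynomial in $m$. Now apply Theorem 3.1(ii), and note that the two possible values differ by $2/21>2/30$. □

COROLLARY 4.1. *Let $\nu$ denote the size of the system defining $X$, and $L$ the encoding length of the input. There is a constant $\gamma>0$ such that no deterministic algorithm approximates the midpoint of a consistent arc within $1/30$ in time $2^{\gamma\nu}L^{O(1)}$. This holds even for normalized LMPs with 17 criteria and exactly one consistent arc. In particular, there is no polynomial time algorithm.*

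*Proof.* Apply Theorem 4.1 to the language in (F3). We may take $P$ linear, since passing to one tape at most squares the running time, up to a constant factor. Then $\nu\le Cm$ for a constant $C$, and $L=m^{O(1)}$. For $\gamma=1/(2C)$, the algorithm would decide the language in time $2^{m/2}m^{O(1)}$, contradicting (F3). □

REMARK 4.1. The result does not depend on the parametrization used in Definition 2.1. Suppose that we only require each point of a subarc to be a $t$-compromise between its end points for *some* $t$. In $\mathrm{LMP}^*$, the criteria $\pm\tau$ then force $\tau$ to be monotone along the arc, and they determine $t$. Two points of the arc with the same $\tau$ are comparable, hence equal. As a function of $\tau/N$, the arc is therefore the one of Theorem 3.1(ii).

REMARK 4.2. The difficulty arises only when efficiency and consistency are required together. Without consistency, the method of [8] applies. Without efficiency, put $v(t):=(1-t)v^0+tv^1$ and

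$$s(t):=\max\{s\mid v(t)+s\mathbf 1\in Z-\mathbb R^q_+\}.$$

Then $v(t)+s(t)\mathbf 1$ is a concave arc of weakly efficient points of $Z-\mathbb R^q_+$. For the LMP, each of its points is found by one linear program.

For the LMP, exponentially many pieces always suffice.

THEOREM 4.2. *Consider an LMP in which $X$ is given by $p$ inequalities. For every consistent arc there is a polygonal consistent arc with the same end points, the same midpoint and at most $2^{p+1}$ pieces. Whether some consistent arc has its midpoint in a given rational box can be decided in exponential space.*

*Proof.* In the linear case, a point is efficient iff it maximizes a weighted sum with positive weights [9]. The maximizers of such a sum form a face of $X$. Thus $E(Z)$ is a union of at most $2^p$ closed convex sets $E_i$, each of which maximizes one such sum.

Let $\alpha$ be consistent and $t_0:=0$. If $t_k<1/2$, choose $i$ such that $\alpha(t)\in E_i$ for a sequence of parameters $t>t_k$ tending to $t_k$. Then $\alpha(t_k)\in E_i$. Put

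$$t_{k+1}:=\max\{t\le1/2\mid\alpha(t)\in E_i\}>t_k.$$

No index $i$ is used twice, so $1/2$ is reached after at most $2^p$ steps. Treat $[1/2,1]$ in the same way. The piecewise affine interpolant of $\alpha$ at these parameters is concave, and each of its pieces lies in some $E_i$.

After subdivision, we may assume that there are exactly $2^p$ pieces in each half. The existence of such a polygon with midpoint in the box is an existential sentence of exponential length. Its variables are the parameters, the vertices and their preimages, and, for each piece, positive weights and dual variables certifying that both end points are optimal. All conditions have degree at most two. Now apply (F1). □

## 5. Complexity of the Discretized Method

The proof of Theorem 4.1 stores an exponentially long tape in two numbers, and so it relies on exact consistency. We conclude by determining the complexity when a positive tolerance is allowed. Throughout this section, $N$ and the rational number $\varepsilon>0$ are given in binary.

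THEOREM 5.1.

(i) *For a normalized QMP, two rational efficient outcomes and any $N$ and $\varepsilon$, an $(N,\varepsilon)$-chain exists. There is a polynomial space algorithm that, given also $k$, approximates $z^k$ within $\varepsilon$, for one such chain that does not depend on $k$.*

(ii) *Approximating the point $z^{N/2}$ of some $(N,\varepsilon)$-chain within $1/30$ is PSPACE-hard, even for normalized LMPs with 17 criteria.*

*Proof.* (i) Existence is a standard fixed point argument. The set $K:=(Z-\mathbb R^q_+)\cap[0,1]^q$ is compact and convex and contains $Z$. Put $z^0:=v^0$ and $z^N:=v^1$. By Theorem 2.1 and Kakutani's theorem, the mapping

$$(z^1,\dots,z^{N-1})\mapsto\prod_{k=1}^{N-1}Z_{\mathbf 1}\big(\tfrac12(z^{k-1}+z^{k+1})\big)$$

has a fixed point in $K^{N-1}$. This is an $(N,0)$-chain.

Consider the grid in $[0,1]^q$ with mesh $1/\lceil4/\varepsilon\rceil$. Call a sequence of $N+1$ points from $v^0$ to $v^1$ *admissible* iff

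- its interior points lie on the grid,
- each of them is within $\varepsilon/4$ of an efficient outcome, and
- it satisfies (1) with $\varepsilon/2$ in place of $\varepsilon$.

Rounding an $(N,0)$-chain gives an admissible sequence. Conversely, replacing the points of an admissible sequence by nearby efficient outcomes gives an $(N,\varepsilon)$-chain.

Being within $\varepsilon/4$ of an efficient outcome is expressed by a sentence with two quantifier blocks. It can thus be tested in polynomial space by (F1).

Given an index and two consecutive points, we can test nondeterministically whether they extend admissibly up to index $N$. To do so, guess the remaining points one at a time, storing only the last two and a counter. By (F2), this test can be made deterministic in polynomial space. Using it, we generate the lexicographically first admissible sequence point by point, and return the point with index $k$.

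(ii) Let a one-tape machine decide a given language in polynomial space. For a given word, choose a polynomially bounded $m$ such that all nonblank cells stay within distance $m$ of the head. Choose $T$ larger than the running time, with $\log T$ polynomially bounded. Let $F^0$ and $\beta$ be given by Lemma 2.2, and put $\kappa:=\beta^{-m-1}$.

The second gate will remove errors by rounding. Put

$$A:=\{(i+\tfrac14)\kappa\mid0\le i<1/\kappa\},\qquad B:=\{(i+\tfrac34)\kappa\mid0\le i<1/\kappa\},$$

where $i$ runs through the integers, and define

$$\rho(s):=\tfrac12+\sigma_A(s)-\sigma_B(s).$$

The function $\rho$ takes values in $[0,1]$. For $i=0,\dots,1/\kappa$, it equals $i\kappa$ whenever $|s-i\kappa|\le\kappa/4$. The map $\Phi^1(u):=(\rho(u_1),\rho(u_2))$ is associated with the gate

$$\begin{aligned}F^1_1(y)&:=y_3/2-\sigma_B(y_1,y_3)-\sigma_A(y_2,y_3),\\ F^1_2(y)&:=y_3/2-\sigma_A(y_1,y_3)-\sigma_B(y_2,y_3),\\ F^1_3(y)&:=-\sigma_A(y_1,y_3)-\sigma_A(y_2,y_3).\end{aligned}$$

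By Lemma 2.1, this gate has a description computable in polynomial time, and we can take $R=O(1/\kappa)$.

Let $u^0$ be the code of the initial configuration, and form $\mathrm{LMP}^*$. Choose $\varepsilon$ such that the number $\eta$ of Theorem 3.1(i) equals $\kappa/(100R)$. Then $N$ and $\varepsilon$ have polynomial encoding length.

Let $\hat u^0=u^0,\hat u^1,\dots$ be the orbit under $\Phi^0$ alone. It lies in $\kappa\mathbb Z^2\cap[0,1]^2$. Take any $(N,\varepsilon)$-chain, with points $\tilde u^k$ as in Theorem 3.1(i). We claim that

$$\|\tilde u^{2k}-\hat u^k\|\le\eta,\qquad0\le k\le T.$$

This is clear for $k=0$. Suppose that it holds for some $k<T$. Since $\Phi^0$ has Lipschitz constant at most $2R$,

$$\|\tilde u^{2k+1}-\hat u^{k+1}\|\le(2R+1)\eta\le\kappa/4.$$

Hence $\Phi^1(\tilde u^{2k+1})=\hat u^{k+1}$, and the claim follows for $k+1$.

Now $\hat u^T=(1,1)$ if the word is accepted, and $\hat u^T=(0,0)$ otherwise. So $z^{N/2}_{17}$ is within $2\eta\le1/250$ of $1$ in the first case, and of $19/21$ in the second. Since $1/30+1/250<1/21$, an approximation within $1/30$ decides the language. □

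We have not tried to minimize the number of criteria. The theorems leave open the cases of a fixed tolerance and of $N$ given in unary. For exact consistent arcs of the LMP, a gap remains between the lower bound of Theorem 4.1 and the upper bound of Theorem 4.2. We prove no upper bound for exact consistent arcs of the general QMP.
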